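\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{example}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sym}{\mathcal{S}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\mom}{\mathrm{mom}}
\newcommand{\sos}{\mathrm{sos}}
\newcommand{\widea}{\widehat{A}}
\DeclareMathOperator{\linspan}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vect}{vec}

\title[The hierarchy for containment of spectrahedra]{An elementary
analysis of the semidefinite hierarchy for containment of spectrahedra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

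\begin{abstract}
Kellner, Theobald, and Trabandt introduced a hierarchy of moment relaxations
for deciding whether one spectrahedron lies in another. They showed that it
converges if the inner spectrahedron is bounded, and that its initial step is
at least as strong as the complete positivity criterion.
We give a short proof of convergence which needs no Positivstellensatz, no
Archimedean property, and no duality. It rests on one Gaussian integral and
yields an explicit error bound.

We also prove the comparison with complete positivity from first principles,
and correct its statement in a degenerate case.
\end{abstract}

\maketitle

\section{Introduction}

Deciding whether one convex set contains another is a basic task of
computational convexity. For feasible regions of semidefinite programs, its
study goes back to the matrix cube problem of Ben-Tal and
Nemirovski~\cite{BN}.

We write $\sym_k$ for the real symmetric $k\times k$-matrices, with scalar
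product $\langle X,Y\rangle=\tr(X^TY)$, and $\sym_k^+$ for the positive
semidefinite ones. A \emph{linear pencil}
$A(x)=A_0+\sum_{p=1}^n x_pA_p\in\sym_k[x]$ defines the \emph{spectrahedron}
\[
  S_A \ = \ \{x\in\R^n \, : \, A(x)\succeq 0\}.
\]
Let $B(x)\in\sym_l[x]$ be a second linear pencil. Helton, Klep, and
McCullough~\cite{HKM} obtained a sufficient semidefinite criterion for
$S_A\subseteq S_B$ from the theory of completely positive maps; see
also~\cite{KTT1}. Kellner, Theobald, and Trabandt~\cite{KTT} then applied the
moment relaxations of Henrion and Lasserre~\cite{HL} to the minimization of
$z^TB(x)z$ over the product of $S_A$ and an annulus. Their two main theorems
say that this hierarchy converges for bounded $S_A$ \cite[Theorem~3.3]{KTT}
and that it is at least as strong as the earlier criterion
\cite[Theorem~4.8]{KTT}.

The convergence proof in~\cite{KTT} combines two outside results. The quadratic
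module of a bounded spectrahedron is Archimedean (Klep and
Schweighofer~\cite{KS1}), and therefore the matrix version of Putinar's
Positivstellensatz (Scherer and Hol~\cite{SH}) applies. The simplest proofs of
this Positivstellensatz known to us use either pure states and the
Krein--Milman theorem~\cite{KS2}, or a reduction to scalar constraints, a
penalty term, and P\'olya's theorem (see Averkov~\cite{Av} for the scalar case
and Huang~\cite{Hu} for matrices).

Our starting point is that both $A(x)$ and the objective are affine in $x$.
If a feasible point of the relaxation is reweighted by a square, then its
first moments in $x$ form a true point of $S_A$. So only $z$ has to be
localized, and a power of a random linear form does this.

\medskip

\noindent
{\bf Main contributions.}
1. We prove the convergence theorem directly, for every bounded $S_A$ and
every annulus; see Theorem~\ref{thm:convergence}. The only facts taken for
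granted are the Cauchy--Schwarz inequality and the moments and rotation
invariance of the normal distribution. The proof bounds the error at order $t$
by an explicit multiple of $t^{-1/3}$.

2. We prove the comparison theorem by working with a single cone of pencils;
see Theorem~\ref{thm:implications}. This dispenses with Arveson's extension
theorem, the Schur product theorem, and the case analysis for positive maps
in~\cite{KTT}. One implication of \cite[Theorem~4.8]{KTT} treats a supremum as
attained and fails otherwise; see Example~\ref{ex:attain}. Our statement makes
this explicit.

\medskip

Several ingredients are borrowed. Passing to first moments is standard for
convex problems (see Lasserre~\cite{La}), and reweighting by squares is a
rounding technique of Barak, Kelner, and Steurer~\cite{BKS}. The closest
earlier arguments concern the sphere, where Reznick~\cite{Re} and Doherty and
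Wehner~\cite{DW} average powers of linear forms. Navascu\'es, Owari, and
Plenio~\cite{NOP} and Fang and Fawzi~\cite{FF} localize only one of two groups
of variables, as we do. What we add is the combination of these ideas over an
arbitrary spectrahedron, together with a quadratic substitution that handles
the annulus. We have not tried to optimize the rate. For general rates
see~\cite{Hu} and, for scalar constraints, the announcement~\cite{BGH}.

Section~\ref{sec:prelim} recalls the hierarchy, and
Section~\ref{sec:convergence} proves its convergence. The comparison with
(complete) positivity is the subject of Section~\ref{sec:positivity}.

\section{Preliminaries}
\label{sec:prelim}

Fix radii $0<r\le R$, let $z=(z_1,\dots,z_l)$, and abbreviate $s=z^Tz$. Then
$S_A\subseteq S_B$ holds if and only if
\begin{equation} \label{eq:mu}
  \mu \ = \ \inf\,\{z^TB(x)z \, : \, x\in S_A,\ r^2\le s\le R^2\}
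\end{equation}
is nonnegative, where $\inf\emptyset=+\infty$.

For $t\ge2$, call a linear functional $L$ on the polynomials in $(x,z)$ of
degree at most $2t$ \emph{feasible of order $t$} if $L(1)=1$ and
\begin{align}
  L(q^2)&\ge0
    && \text{for } q\in\R[x,z],\ \deg q\le t, \label{eq:squares}\\
  L(h^TA(x)h)&\ge0
    && \text{for } h\in\R[x,z]^k,\ \deg h\le t-1, \label{eq:pencil}\\
  r^2L(q^2)\le L(q^2s)&\le R^2L(q^2)
    && \text{for } q\in\R[x,z],\ \deg q\le t-1. \label{eq:annulus}
\end{align}
These conditions express that the moment matrix of order $t$ and the
localizing matrix of order $t-1$ of $\diag(A(x),s-r^2,R^2-s)$ are positive
semidefinite. Hence the $t$-th relaxation of~\cite{KTT} is
\[
  \mu_{\mom}(t) \ = \
  \inf\,\{L(z^TB(x)z) \, : \, L \text{ feasible of order } t\}.
\]
A feasible functional of order $t+1$ restricts to one of order $t$, and
evaluation at a feasible point of~\eqref{eq:mu} is feasible of every order.
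Thus
\begin{equation} \label{eq:monotone}
  \mu_{\mom}(2)\ \le\ \mu_{\mom}(3)\ \le\ \cdots\ \le\ \mu .
\end{equation}
Since $s^{j-1}$ is a sum of squares of monomials of degree $j-1$, repeated use
of~\eqref{eq:annulus} gives
\begin{equation} \label{eq:powers}
  L(s^j)\ \le\ R^{2j} \qquad \text{for } 0\le j\le t .
\end{equation}

\section{Convergence of the hierarchy}
\label{sec:convergence}

In this section, we prove the following quantitative form of
\cite[Theorem~3.3]{KTT}.

\begin{thm} \label{thm:convergence}
If $S_A$ is bounded, then $\mu_{\mom}(t)\uparrow\mu$ as $t\to\infty$.
More precisely, if $S_A$ is also nonempty, let $\lambda$ and $\lambda+D$ be
the smallest and the largest eigenvalue of the matrices $B(x)$, $x\in S_A$.
Then for all integers $m\ge1$ and $t\ge2m+1$,
\[
  0\ \le\ \mu-\mu_{\mom}(t)\ \le\ 3\,lDR^2\,m^{-1/3}.
\]
\end{thm}

We need two lemmas. The first one is the only place where the matrix
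constraint~\eqref{eq:pencil} enters the proof.

\begin{lemma} \label{lem:mean}
Let $L$ be feasible of order $t$, and let $\varphi(x)$ be an affine function
that is nonnegative on $S_A$. Then $L(q^2\varphi)\ge0$ for all $q\in\R[x,z]$
of degree at most $t-1$.
\end{lemma}

\begin{proof}
If $L(q^2)=0$, then $L(q\cdot q\varphi)=0$ by~\eqref{eq:squares} and the
Cauchy--Schwarz inequality. Otherwise define $\xi\in\R^n$ by
$\xi_p=L(q^2x_p)/L(q^2)$. Taking $h=qc$ with $c\in\R^k$ in~\eqref{eq:pencil}
shows $c^TA(\xi)c\ge0$. Hence $\xi\in S_A$ and
$L(q^2\varphi)=L(q^2)\varphi(\xi)\ge0$.
\end{proof}

The second one is a special case of the identities behind~\cite{Re}.

\begin{lemma} \label{lem:gauss}
Let $u$ be a standard Gaussian vector in $\R^N$, let $m\ge1$, and set
$c_m=\E[u_1^{2m}]=1\cdot3\cdots(2m-1)$. Then for all $v\in\R^N$,
\[
  \E\left[(u^Tv)^{2m}\,uu^T\right] \ = \
  c_m\,(v^Tv)^{m-1}\left((v^Tv)\,I_N+2m\,vv^T\right).
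\]
\end{lemma}

\begin{proof}
By homogeneity and rotation invariance, we may take $v$ to be the first unit
vector. Then both sides equal $\diag((2m+1)c_m,c_m,\dots,c_m)$.
\end{proof}

For large $m$, the right-hand side is nearly a multiple of $vv^T$. To control
the factor $(v^Tv)^{m-1}$, we append to a multiple of $z$ one more coordinate,
chosen so that the resulting vector has almost constant length.

\begin{proof}[Proof (of Theorem~\ref{thm:convergence})]
If $S_A=\emptyset$, then Lemma~\ref{lem:mean} with $q=1$ and $\varphi=-1$ shows
that no $L$ is feasible, so $\mu_{\mom}(t)=\mu=+\infty$. Now let
$S_A\ne\emptyset$, let $L$ be feasible of order $t\ge 2m+1$, and set
\[
  P(x)=B(x)-\lambda I_l, \qquad f=z^TP(x)z, \qquad \delta=m^{-1/3}.
\]
Then $0\preceq P(x)\preceq DI_l$ on $S_A$. Since
$\mu=\min\{\lambda r^2,\lambda R^2\}$ and $r^2\le L(s)\le R^2$, we have
$L(z^TB(x)z)=L(f)+\lambda L(s)\ge L(f)+\mu$. In view of~\eqref{eq:monotone},
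it suffices to show $L(f)\ge-3lDR^2\delta$.

\smallskip

\noindent\emph{Averaging.}
Put $a=\delta^2/R^2$ and
\[
  v=\bigl(\sqrt{2a}\,z,\ 1-as\bigr)\in\R[z]^{l+1},
  \qquad w=v^Tv=1+a^2s^2 .
\]
For every $u=(\bar u,u_{l+1})\in\R^l\times\R$, Lemma~\ref{lem:mean} applies to
$q=(u^Tv)^m$, which has degree at most $2m$, and to
$\varphi=\bar u^TP(x)\bar u$. We average the inequality $L(q^2\varphi)\ge0$
over a standard Gaussian vector $u$. The average commutes with $L$, which is
linear on a finite-dimensional space. By Lemma~\ref{lem:gauss}, the result is
\begin{equation} \label{eq:key}
  L(w^m\tr P)+4am\,L(w^{m-1}f)\ \ge\ 0 .
\end{equation}

\smallskip

\noindent\emph{Removing the weight.}
Both $w^m$ and $\sigma=w^{m-1}-1$ are nonnegative combinations of even powers
of $s$. So they are sums of squares of polynomials of degree at most $2m$ and
$2m-2$, respectively. The affine functions $lD-\tr P$ and $D\pm P_{ij}$ are
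nonnegative on $S_A$, and
\[
  lDs-f \ = \ \frac14\sum_{i,j=1}^l
  \left((z_i+z_j)^2(D-P_{ij})+(z_i-z_j)^2(D+P_{ij})\right).
\]
With $\kappa=(1+a^2R^4)^m$, Lemma~\ref{lem:mean} and~\eqref{eq:powers}
therefore give
\[
  L(w^m\tr P)\le lD\,L(w^m)\le lD\kappa, \qquad
  L(\sigma f)\le lD\,L(\sigma s)\le lDR^2(\kappa-1).
\]
Now $am=1/(\delta R^2)$ and $\kappa=(1+\delta^4)^m\le e^{\delta}\le1+2\delta\le3$.
Together with~\eqref{eq:key}, this yields
\[
  L(f) \ = \ L(w^{m-1}f)-L(\sigma f)
  \ \ge\ -lDR^2\Bigl(\frac{\kappa\delta}{4}+\kappa-1\Bigr)
  \ \ge\ -3\,lDR^2\delta . \qedhere
\]
\end{proof}

\begin{rem}
For $r=R$, the extra coordinate and the second step are unnecessary.
By~\eqref{eq:annulus} and polarization, $L$ then vanishes on all multiples of
$s-R^2$ of degree at most $2t$. Averaging with $v=z$ and $m=t-1$ gives
$R^2L(\tr P)+2mL(f)\ge0$, and so $\mu-\mu_{\mom}(t)\le lDR^2/(2t-2)$.
\end{rem}

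\section{Positivity of matrix maps and the initial relaxation step}
\label{sec:positivity}

We first recall the criteria to be compared and state the theorem. Afterwards,
we express the criteria through one cone of pencils.

\subsection{The containment criteria}

The \emph{extended pencil} $\widea(x)=1\oplus A(x)$ also defines $S_A$. As in
\cite[Assumption~4.3 and Section~4.3]{KTT}, it is used in general, and it may
be replaced by $A(x)$ in the bounded case. We treat both cases at once.

\begin{assumption} \label{ass:G}
The spectrahedron $S_A$ is nonempty. The pencil $G(x)\in\sym_d[x]$ is
$\widea(x)$, or else $S_A$ is bounded and $G(x)$ is $A(x)$. Its coefficients
$G_0,\dots,G_n$ are linearly independent.
\end{assumption}

Let $\mathcal{G}=\linspan(G_0,\dots,G_n)$ and define the linear map
$\Phi:\mathcal{G}\to\sym_l$ by $\Phi(G_p)=B_p$. In~\cite{KTT}, this map is
called $\widehat\Phi_{AB}$ for $G=\widea$ and $\Phi_{AB}$ for $G=A$. It is
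\emph{positive} if it preserves positive semidefiniteness. It is
\emph{completely positive} if $\sum_{p=0}^n Y_p\otimes G_p\succeq0$ implies
$\sum_{p=0}^n Y_p\otimes B_p\succeq0$ for all real square matrices
$Y_0,\dots,Y_n$ of a common size.

The criterion of \cite{HKM,KTT1} is the semidefinite feasibility problem (SDFP)
\begin{equation} \label{eq:sdfp}
  C=(C_{ij})_{i,j=1}^d\in\sym_{dl}^+, \qquad
  B(x)=\sum_{i,j=1}^d G(x)_{ij}\,C_{ij}.
\end{equation}
Finally, an \emph{sos-matrix} is a matrix polynomial of the form $U(x)U(x)^T$,
and $\lambda_{\sos}(t)$ is the supremum of all $\lambda\in\R$ such that
\begin{equation} \label{eq:sos}
  B(x)-\lambda I_l-\bigl(\langle S_{ij}(x),A(x)\rangle\bigr)_{i,j=1}^l
  \quad\text{is an sos-matrix}
\end{equation}
for some sos-matrix $S(x)=(S_{ij}(x))_{i,j=1}^l\in\sym_{kl}[x]$ of degree at
most $2t$. By definition, $\lambda_{\sos}(t)$ is non-decreasing in $t$.

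\begin{thm} \label{thm:implications}
Under Assumption~\ref{ass:G}, consider the statements
\begin{enumerate}
  \item[$(1')$] $\Phi$ is completely positive,
  \item[$(1)$] the SDFP~\eqref{eq:sdfp} is solvable,
  \item[$(2')$] some $\lambda\ge0$ is feasible in~\eqref{eq:sos} for $t=0$,
  \item[$(2'')$] $\lambda_{\sos}(0)\ge0$
    (equivalently, $\lambda_{\sos}(t)\ge0$ for all $t\ge0$),
  \item[$(2)$] $\mu_{\mom}(2)\ge0$
    (equivalently, $\mu_{\mom}(t)\ge0$ for all $t\ge2$),
  \item[$(3)$] $S_A\subseteq S_B$,
  \item[$(3')$] $\Phi$ is positive.
\end{enumerate}
Then
\[
  (1')\Longleftarrow(1)\iff(2')\Longrightarrow(2'')\Longrightarrow(2)
  \Longrightarrow(3)\iff(3').
\]
If $\mathcal{G}$ contains a positive definite matrix, then the first four
statements are equivalent.
\end{thm}

This is \cite[Theorem~4.8]{KTT}, except that $(2')$ and $(2'')$ are not
distinguished there.

\subsection{A cone of pencils}

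Let $\K_G$ be the convex cone of all finite sums $\sum_\nu V_\nu^TG(x)V_\nu$
with $V_\nu\in\R^{d\times l}$, and define $\K_A$ in the same way. Such sums
come from Choi's description of completely positive maps~\cite{Ch} and were
used for pencils in~\cite{HKM}. The two separation arguments below are
standard as well; compare \cite[Section~2.2]{KS1} and \cite[Chapter~6]{Pa}.

\begin{lemma} \label{lem:cone}
Under Assumption~\ref{ass:G}, the following hold.
\begin{enumerate}
  \item[(a)] There is $W\in\sym_d^+$ with $\langle W,G(x)\rangle=1$ for all $x$.
  \item[(b)] $\K_G=\sym_l^++\K_A$.
  \item[(c)] If $\mathcal{G}$ contains a positive definite matrix, then $\K_G$
    is closed.
\end{enumerate}
\end{lemma}

\begin{proof}
To (a): For $G=\widea$, take $W=1\oplus0$. For $G=A$, the set $S_A$ is nonempty
and contains no ray. So $\linspan(A_1,\dots,A_n)$ misses the compact convex set
$\{X\succeq0:\tr X=1\}$. Strict separation gives $W\succ0$ orthogonal to
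$A_1,\dots,A_n$. The constant $\langle W,A(x)\rangle$ is positive, since for
$x\in S_A$ the matrix $A(x)\succeq0$ is nonzero by linear independence. Now
rescale $W$.

\noindent To (b): The inclusions $\K_A\subseteq\K_G\subseteq\sym_l^++\K_A$
follow from the block form of $G$. Write $W=\sum_\nu w_\nu w_\nu^T$. For
$b\in\R^l$, the matrices $V_\nu=w_\nu b^T$ satisfy
$\sum_\nu V_\nu^TG(x)V_\nu=bb^T$. Hence $\sym_l^+\subseteq\K_G$.

\noindent To (c): If $X=\sum_{p=0}^n x_pG_p\succ0$, then
$x_0=\langle W,X\rangle>0$. Thus $G(\bar x)\succ0$ for some $\bar x$, and
$\tr(V^TG(\bar x)V)$ is a positive definite quadratic form in $V$. The pencils
$V^TG(x)V$ with trace $1$ at $\bar x$ therefore form a compact set. Its convex
hull is compact, avoids $0$, and generates $\K_G$. So $\K_G$ is closed.
\end{proof}

\begin{proof}[Proof (of Theorem~\ref{thm:implications})]
To $(1)\Leftrightarrow(2')$: If $C=cc^T$, where $c$ lists the rows of $V$, then
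$\sum_{i,j}G(x)_{ij}C_{ij}=V^TG(x)V$. By decomposition into matrices of rank
one, $(1)$ means $B\in\K_G$. Likewise, if $S=cc^T$, where $c$ lists the columns
of $V$, then $(\langle S_{ij},A(x)\rangle)_{i,j}=V^TA(x)V$. An sos-matrix of
degree at most one is constant. So by Lemma~\ref{lem:cone}(b), a number
$\lambda$ is feasible for $t=0$ if and only if $B-\lambda I_l\in\K_G$. As
$I_l\in\K_G$, we obtain
\begin{equation} \label{eq:dictionary}
\begin{split}
  (1)\iff(2')&\iff B\in\K_G, \\
  (2'')&\iff B+\varepsilon I_l\in\K_G \text{ for all } \varepsilon>0 .
\end{split}
\end{equation}
In particular, $(2')$ implies $(2'')$.

\smallskip

\noindent To $(1)\Rightarrow(1')$: If $B=\sum_\nu V_\nu^TGV_\nu$, then
\[
  \sum_p Y_p\otimes B_p \ = \
  \sum_\nu(I\otimes V_\nu)^T\Bigl(\sum_p Y_p\otimes G_p\Bigr)(I\otimes V_\nu).
\]

\noindent To $(2'')\Rightarrow(2)\Rightarrow(3)$: Let $L$ be feasible of order
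$2$. By~\eqref{eq:squares} and by~\eqref{eq:pencil} with $h=Vz$, we have
$L(z^TH(x)z)\ge0$ for all $H\in\sym_l^++\K_A$. Take $H=B+\varepsilon I_l$ and
let $\varepsilon\to0$ to get $(2)$. By~\eqref{eq:monotone}, $(2)$ gives
$\mu\ge0$, which is $(3)$.

\smallskip

\noindent To $(3)\Leftrightarrow(3')$: Since $\Phi(G(x))=B(x)$, positivity
implies containment. Conversely, assume $(3)$ and let
$X=\sum_{p=0}^n x_pG_p\succeq0$. Then $x_0=\langle W,X\rangle\ge0$. For
$\bar x\in S_A$ and $\varepsilon>0$, we can thus write
$X+\varepsilon G(\bar x)=(x_0+\varepsilon)G(\xi)$ with $\xi\in\R^n$. This matrix
is positive semidefinite, so $\xi\in S_A\subseteq S_B$. Hence
$\Phi(X)+\varepsilon B(\bar x)=(x_0+\varepsilon)B(\xi)\succeq0$, and
$\varepsilon\to0$ gives $\Phi(X)\succeq0$.

\smallskip

Finally, let $\mathcal{G}$ contain a positive definite matrix. Then $\K_G$ is
closed, so $(2'')$ implies $(1)$ by~\eqref{eq:dictionary}. If $(1)$ fails,
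separating $B$ from $\K_G$ gives $Y_0,\dots,Y_n\in\sym_l$ with
\[
  \sum_p\langle Y_p,B_p\rangle\ <\ 0\ \le\ \sum_p\langle Y_p,V^TG_pV\rangle
  \qquad\text{for all } V\in\R^{d\times l}.
\]
We have $\langle Y,V^TXV\rangle=\vect(V)^T(Y\otimes X)\vect(V)$, where
$\vect(V)$ lists the columns of $V$. So the second inequality says
$\sum_pY_p\otimes G_p\succeq0$, and the first says that the quadratic form of
$\sum_pY_p\otimes B_p$ is negative at $\vect(I_l)$. Thus $(1')$ fails.
\end{proof}

Since $\K_A\subseteq\K_{\widea}$, a solution of the SDFP for $A(x)$ itself
implies all statements of the theorem for $G=\widea$, even if $S_A$ is
unbounded. We close by showing that $(2')$ and $(2'')$ have to be kept apart.

\begin{example} \label{ex:attain}
Consider the pencils
\[
  A(x)=\begin{bmatrix}1&x\\x&0\end{bmatrix}
  \quad\text{and}\quad B(x)=\begin{bmatrix}x\end{bmatrix}.
\]
Here $S_A=\{0\}$, and Assumption~\ref{ass:G} holds for both choices of $G$. For
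$V=(\alpha,\beta)^T$ we have $V^TA(x)V=\alpha^2+2\alpha\beta x$. So $\K_G$
consists of $0$ and the affine functions with positive constant term.
By~\eqref{eq:dictionary}, $(2'')$ holds while $(1)$ and $(2')$ fail. The
supremum $\lambda_{\sos}(0)=0$ is not attained.
\end{example}

\end{document}
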